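# Minimax dual control — How many coin tosses are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sharp threshold is derived for the amount of randomness needed in minimax dual control. The plant has measured state, a known $A$-matrix with spectral radius $\rho>1$, and an unknown $B$-matrix with $m$ columns. State and input are both penalized. The controller may toss $r$ fair coins per time step, and the disturbance observes the inputs. Consider fixed $A$ and uniformly bounded, uniformly stabilizable sets of $B$-matrices that contain all input rotations of one plant. For every $r$, we determine how the optimal gain grows with $m$. The growth is exponential if $r<2\log_2\rho$ and polynomial otherwise, and all exponents are explicit. For an arbitrary bounded uncertainty set, including the single input case, a sublinear number of tosses gives no improvement over deterministic control.

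## I. Introduction

A dual controller must excite the plant in order to learn it [3]. Worst-case gain bounds for adaptive control have been studied in [4]–[6]. Recently, Rantzer proposed policies that produce the excitation by randomization, first for fully actuated systems [2] and then for known $A$ and an unknown single input vector $B$ [1]. The policy in [1] prescribes only the mean and second moment of a scalar input, so one fair coin toss per step is enough to implement it. In the simulation reported there, just one step is randomized.

This raises a question. Could a few tosses, made once and for all, be enough? If not, at what rate must the controller keep tossing?

We show that for any bounded uncertainty set, rate zero gives exactly the deterministic optimal gain. We then keep an unstable $A$ fixed and let the number $m$ of inputs grow, with $B$ uniformly stabilizable and its orientation in input space unknown. The gain is polynomial in $m$ precisely when the rate is at least $2\log_2\rho$. The intuition is that $B$ can be blind to about $m$ input vectors. A given sequence of $t$ inputs occurs with probability about $2^{-rt}$, and meanwhile the squared state grows by the factor $\rho^{2t}$.

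The closest quantitative results are [7] and [8]. Chen and Hazan [7] prove that with $A$ unknown, the cost is exponential in the state dimension even for randomized controllers. Our lower bounds borrow their devices of hiding parameters in unexplored directions and of rotation invariance. In [8], deterministic probing with restarts gives a gain exponential in the dimension for fully actuated plants. We also use probing with restarts. For a scalar problem with peak cost, Ho [9] finds an optimal policy that does not probe at all. None of these papers treats randomness as a limited resource.

That point of view is familiar in routing [10] and repeated games [11]. Our threshold concerns private random bits, not the transmitted bits of the data-rate theorem [12]. It is closer to the reliability exponent $2\log_2\rho$ of Sahai and Mitter [13], and our probing directions are organized in the manner of a tree code [14]. The proofs do not rely on the theorems of [1] or [2].

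## II. Notation and Preliminaries

The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $|x|_P^2=x^\top Px$. Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,$$
where $A\in\mathbb R^{n\times n}$ is known and $B$ belongs to a non-empty bounded set $\mathcal B\subset\mathbb R^{n\times m}$. Given $S\succ0$ and $R>0$, write $|z_t|^2:=|x_t|_S^2+R|u_t|^2$.

A *controller* determines $u_t$ as a Borel function of $x_0,\dots,x_t$ and the first $b(t)$ terms of a sequence of independent fair bits. Here $b$ is a fixed non-decreasing function, and the *rate* of the controller is $\limsup_t b(t)/t$. Bits may be saved for later use, and a finite initial supply does not affect the rate. At infinite rate we allow $b(t)=\infty$.

The matrix $B$ is chosen before the bits are drawn. As in the Bellman inequality of [1], the disturbance may react to the current input: $w_t$ is a Borel function of $u_0,\dots,u_t$, which may depend on $B$. The controller has *gain at most* $\gamma$ if
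$$\mathbb E\sum_{t=0}^N|z_t|^2\le\gamma^2\,\mathbb E\sum_{t=0}^N|w_t|^2\tag{1}$$
for all $B\in\mathcal B$, all such disturbances and all $N$. Taking $w=0$ shows that then $u_0=0$. Let $\gamma_r$ be the infimum of the gains of controllers with rate at most $r$. Let $\gamma_{\rm det}$ be the infimum for $b\equiv0$.

The first lemma says that the disturbance can exhaust any supply of saved bits. It is proved in the Appendix.

**Lemma 1.** *Suppose that some controller has gain at most $\gamma$ and rate less than $r<\infty$. For every $\varepsilon>0$, there is a randomized controller, acting from time $1$, with the following properties.*

*(i) For all $B\in\mathcal B$, all $x_1$, all disturbances and all $N$,*
$$\mathbb E\sum_{t=1}^N|z_t|^2\le\gamma^2\Big[(|x_1|+\varepsilon)^2+\mathbb E\sum_{t=1}^N|w_t|^2\Big].$$
*(ii) When it is fed any states $x_1,\dots,x_N$, every input sequence $u_1,\dots,u_N$ that it can produce has probability at least $2^{-rN}$.*

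Let $\rho$ be the spectral radius of $A$, and let $\nu$ be the size of the largest Jordan block with an eigenvalue of modulus $\rho$. Let $\Psi$ be the set of complex unit row vectors that are left eigenvectors of $A$ for eigenvalues of modulus at least one. We consider sets $\mathcal B_m\subset\mathbb R^{n\times m}$, $m\ge d$, satisfying two assumptions, where $\beta\ge1$ and $B_0\in\mathbb R^{n\times d}$ do not depend on $m$.

**(A1)** $\|B\|\le\beta$ and $|\psi B|\ge1/\beta$ for all $B\in\mathcal B_m$ and $\psi\in\Psi$.

**(A2)** $B_0V^\top\in\mathcal B_m$ for all $V\in\mathbb R^{m\times d}$ with $V^\top V=I$.

For example, fix $\bar\gamma>1$ and take all $B$ within a given norm bound such that
$$|x|^2\ge\min_u\Big(|x|_S^2+R|u|^2+\frac{|Ax+Bu|^2}{1-\bar\gamma^{-2}}\Big)\quad\text{for all }x.$$
This is a multi-input analogue of the set in [1]. The minimizer $u=Kx$ has $\|K\|\le R^{-1/2}$ and $\|A+BK\|^2\le1-\bar\gamma^{-2}$, which gives (A1). If the set is non-empty for $d$ inputs, (A2) holds too. With $B$ known, the gain would be at most $\bar\gamma$ for every $m$. The results below do not require such a common Lyapunov function.

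## III. Main results

**Theorem 2.** *Fix $A$ with $\rho>1$, fix $S\succ0$ and $R>0$, and let $\mathcal B=\mathcal B_m$ satisfy (A1)–(A2). Put $r_*:=2\log_2\rho$. For each fixed $r$, as $m\to\infty$,*
$$\gamma_r^2=\begin{cases}2^{(r_*-r)m+o(m)}&\text{if }0\le r<r_*,\\ m^{1+2\nu+o(1)}&\text{if }r=r_*,\\ m^{1+r_*/r+o(1)}&\text{if }r_*<r<\infty,\\ \Theta(m)&\text{if }r=\infty.\end{cases}$$

The polynomial exponent is thus discontinuous at the threshold. It tends to $2$ as $r\downarrow r_*$, but it is at least $3$ at $r=r_*$.

Two further results lead to Theorem 2. The first holds for every $A$ and every $m\ge1$.

**Theorem 3 (Removing the coin).** *Let $\mathcal B$ be non-empty and bounded. If $r$ and $\gamma_r$ are finite, there is a deterministic controller such that*
$$\sum_{t=0}^N|z_t|^2\le2^{rN}\gamma_r^2\sum_{t=0}^N|w_t|^2$$
*for all $B\in\mathcal B$, all $w$ and all $N$. Moreover, $\lim_{r\downarrow0}\gamma_r=\gamma_0=\gamma_{\rm det}$.*

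*Proof.* Consider a sequence of controllers with rates less than $r_k\to r$ and gains at most $\gamma^{(k)}\to\gamma<\infty$. Apply Lemma 1 with $\varepsilon=1/k$ and freeze the bits. This gives deterministic laws $\mu^k$.

Fix $B\in\mathcal B$ and states $x_1,\dots,x_N$, and let $u_1,\dots,u_N$ be the inputs of $\mu^k$. Against the unfrozen controller, let the disturbance produce these states as long as the inputs agree with those of $\mu^k$, and let it vanish from the first disagreement on. By (ii), all inputs agree with probability at least $2^{-r_kN}$. Hence (i) gives
$$\sum_{t=1}^N|z_t|^2\le2^{r_kN}(\gamma^{(k)})^2\Big[(|x_1|+1/k)^2+\sum_{t=1}^{N-1}|x_{t+1}-Ax_t-Bu_t|^2\Big].\tag{2}$$
By induction on $N$, bounded states give inputs that are bounded uniformly in $k$.

Let $\mathcal G_N$ be the closed set of all limits of histories $(x_1,u_1,\dots,x_N,u_N)$ of $\mu^k$ along subsequences $k\to\infty$. By boundedness, every element of $\mathcal G_N$, followed by any $x_{N+1}$, extends to an element of $\mathcal G_{N+1}$. The possible values of $u_{N+1}$ form a compact set. Taking $u_0=0$, and then always the lexicographically smallest possible input, defines a Borel controller. Since $x_1=w_0$, the limit of (2) is the asserted inequality with $\gamma$ in place of $\gamma_r$.

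The first claim follows with $r_k\downarrow r$ and $\gamma=\gamma_r$. Letting instead $r_k\to0$ gives $\gamma_{\rm det}\le\lim_{r\downarrow0}\gamma_r$. The inequalities $\gamma_r\le\gamma_0\le\gamma_{\rm det}$ are immediate. $\square$

The second result concerns a controller, which we now describe. Assume $\rho>1$ and (A1).

Call a matrix $H$ with $n$ rows *$\eta$-good* if $\|H\|\le1/\eta$ and $|\psi H|\ge\eta$ for all $\psi\in\Psi$. Let $P(H)$ be the optimal cost matrix for $\sum(|x_t|^2+|v_t|^2)$ subject to $x_{t+1}=Ax_t+Hv_t$. It is infinite if $(A,H)$ is not stabilizable.

The matrix $P(H)$ depends only on $HH^\top$, is locally bounded on stabilizable pairs, and can only decrease when columns are added. The $\eta$-good $n\times n$ matrices form a compact set and are stabilizable by the Hautus test. Hence there is $g=g(A,\eta)\ge1$ such that
$$P(H)\preceq g^2I\quad\text{whenever some columns of $H$ form an $\eta$-good matrix.}\tag{3}$$

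Choose $\eta\in(0,1/3]$ and an integer $\ell$ with $2n+2\le\ell\le m$. Put
$$\tau=\ell+2n,\qquad\alpha=\max_{0\le t\le\tau}\|A^t\|,\qquad\Gamma=4\sqrt{m/\ell}.$$
Write $\det(\zeta I-A)=\sum_{j=0}^np_j\zeta^{n-j}$. Let $D\in\mathbb R^{(n+\ell)\times\tau}$ have $p_0,\dots,p_n$ in positions $j,\dots,j+n$ of row $j$, and zeros elsewhere. Its right pseudoinverse is $D^+$.

The controller works in epochs $i=0,1,\dots$. Epoch $i$ starts at time $t_i$, and $X_i:=|x_{t_i}|$. It uses stored directions $U_i\in\mathbb R^{m\times n}$, with $U_0=0$. It also uses new directions $G_i\in\mathbb R^{m\times\ell}$ with $\|G_i\|\le\Gamma$, determined by the bits read in epochs $0,\dots,i$. Put $M_i=[U_i\;\;G_i]$ and $H_i=BM_i$.

1. **Explore.** Apply the $\tau$ columns of $X_iM_iD$ as inputs. Collect the vectors $x_{t+1}-Ax_t$ as columns of $Y_i$. Put $\hat H_i=Y_iD^+/X_i$, or $\hat H_i=0$ if $X_i=0$.
2. **Store.** Use Gram–Schmidt to choose $Q_i$ with $n$ orthonormal columns and $\hat H_iQ_iQ_i^\top=\hat H_i$. Put $U_{i+1}=M_iQ_i/2$.
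3. **Exploit.** End the epoch unless $P:=P(\hat H_i)\preceq g^2I$ and $|x_{t_i+\tau}|\le2\alpha X_i$. If both conditions hold, apply $u_t=M_iKx_t$, where $K$ is the optimal gain for $(A,\hat H_i)$. End the epoch after the first step with $|x_{t+1}|_P>(1-\frac1{4g^2})|x_t|_P$.

By induction, $\|M_i\|\le\sqrt2\,\Gamma$.

Let $W_i^2$ be the disturbance energy in epoch $i$, and $\tilde W_i^2$ the part that occurs during exploration. Call the epoch *quiet* if $\alpha\tau^n\tilde W_i<\eta X_i$. Call it *missed* if it is quiet and $P(\hat H_i)\not\preceq g^2I$. Let $\chi_{k,j}$ be the indicator that epochs $k+1,\dots,k+j$ are all missed, with $\chi_{k,0}=1$. Let $\mathcal F_k$ be generated by the bits read in epochs $0,\dots,k$. Finally, put $a_j=(j+1)\log^2(j+2)$.

**Theorem 4 (Gain of the dual controller).** *Assume $\rho>1$ and (A1). In every quiet epoch, $\|\hat H_i-H_i\|\le\eta$. Suppose further that for all $B\in\mathcal B_m$, all disturbances and all $k$,*
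$$\mathbb E\Big[\sum_{j\ge0}a_j\|A^{j\tau}\|^2\chi_{k,j}\,\Big|\,\mathcal F_k\Big]\le\Sigma.\tag{4}$$
*Then (1) holds with $\gamma^2=C\,\Gamma^2\alpha^6\tau^{2n+3}\Sigma$, where $C$ depends only on $A,S,R,\beta,\eta$.*

*Proof.* First we check that $\|D^+\|\le\tau^n$. Multiplying a row vector by $D$ amounts to multiplying a polynomial by $\prod_j(1-\lambda_j\zeta)$, where the $\lambda_j$ are the eigenvalues of $A$. If $h=(1-\lambda\zeta)f$, the coefficients satisfy
$$f_k=\sum_{j\le k}\lambda^{k-j}h_j,\qquad\text{and for }\lambda\ne0\text{ also}\qquad f_k=-\sum_{j>k}\lambda^{k-j}h_j.$$
In one of these formulas all multipliers have modulus at most one. So $|f|\le\tau|h|$, and $n$ repetitions give the bound.

By the Cayley–Hamilton theorem, the exploring inputs have no effect on $x_{t_i+\tau}$, whatever $B$ is. Also, $Y_i$ equals $X_iH_iD$ plus the matrix of disturbances. Thus, with the second bound for $X_i>0$,
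$$|x_{t_i+\tau}-A^\tau x_{t_i}|\le\alpha\sqrt\tau\,\tilde W_i,\qquad\|\hat H_i-H_i\|\le\tau^n\tilde W_i/X_i.\tag{5}$$
In a quiet epoch, this gives $\|\hat H_i-H_i\|\le\eta$ and $|x_{t_i+\tau}|\le2\alpha X_i$.

Set $w_t=0$ after the horizon $N$. If an epoch never starts, put $X_i=W_i=0$ and regard it as not missed. We claim that
$$X_{i+1}\le C\alpha^2\tau^nW_i\quad\text{if epoch $i$ is not missed.}\tag{6}$$
There are two cases.

**Case 1 (No exploitation).** The epoch cannot be quiet, so $X_i\le\alpha\tau^nW_i/\eta$. Now (6) follows from (5).

**Case 2 (Exploitation).** Here $X_i>0$, since $P(0)$ is infinite. The Riccati equation gives
$$|x|^2+|Kx|^2\le|x|_P^2,\qquad|(A+\hat H_iK)x|_P\le\big(1-\tfrac1{2g^2}\big)|x|_P.$$
Throughout exploitation, the stopping rule ensures that
$$|x_t|_P\le2g\alpha X_i\big(1-\tfrac1{4g^2}\big)^{t-t_i-\tau}.\tag{7}$$
If the epoch never ends, (6) is trivial. Otherwise, let $t$ be its last step and put $e=w_t+(H_i-\hat H_i)Kx_t$. Then $x_{t+1}=(A+\hat H_iK)x_t+e$, so the stopping rule forces $|e|_P\ge|x_t|_P/(4g^2)$. By (5) and (7),
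$$X_{i+1}\le|x_t|_P+|e|_P\le5g^3|e|\le5g^3(1+2g\alpha\tau^n)W_i.$$
This proves (6).

Epoch $0$ is not missed, because $X_0=0$. A missed epoch lasts exactly $\tau$ steps. Starting from the latest epoch that was not missed, (5) and (6) give
$$X_{i+1}\le C\alpha^2\tau^n\sum_{k=0}^i\|A^{(i-k)\tau}\|\,W_k\,\chi_{k,i-k}.$$
Since $\sum1/a_j<\infty$, the Cauchy–Schwarz inequality yields
$$\sum_iX_i^2\le C\alpha^4\tau^{2n}\sum_kW_k^2\sum_ja_j\|A^{j\tau}\|^2\chi_{k,j}.$$
The variable $W_k$ is $\mathcal F_k$-measurable, so (4) gives
$$\mathbb E\sum_iX_i^2\le C\alpha^4\tau^{2n}\Sigma\;\mathbb E\sum_t|w_t|^2.$$

It remains to bound the cost of an epoch. The exploring inputs have energy at most $C\tau\Gamma^2X_i^2$. Each state during exploration therefore has norm at most $C\alpha\tau(\Gamma X_i+W_i)$. By (7), exploitation costs at most $C\Gamma^2\alpha^2X_i^2$. The whole epoch thus costs at most $C\alpha^2\tau^3(\Gamma^2X_i^2+W_i^2)$. Summing over $i$ and using $\Sigma\ge a_0$ completes the proof. $\square$

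*Proof of Theorem 2, upper bounds.* We use Theorem 4 and the estimate
$$\|A^t\|^2\le C(t+1)^{2\nu-2}2^{r_*t}.$$
Note that an epoch is not missed if $BG_i$ is $2\eta$-good. Indeed, if it is quiet, the last $\ell$ columns of $\hat H_i$ are $\eta$-good, and (3) applies.

**Case 1 ($r=\infty$).** Take $\ell=2n+2$, so that $\tau$ and $\alpha$ are constant and $\Gamma^2=O(m)$. Draw the $G_i$ independently as in Lemma 6, with $\varepsilon^\ell\alpha^2\le1/2$. Then (4) holds with $\Sigma=\sum a_j2^{-j}$. Hence $\gamma_\infty^2=O(m)$.

For finite $r$, let epoch $i\ge1$ read the bits numbered $\lfloor r\tau(i-1)\rfloor+1,\dots,\lfloor r\tau i\rfloor$. Since $t_i\ge i\tau$, the rate is at most $r$. Pad these bits with zeros to a word $\omega_i$ of length $\kappa=\lceil r\tau\rceil$, and put $\omega_i=0$ for $i\le0$. With $s$ and $\eta_0$ from Lemma 7, take $\eta\le\eta_0$ and let $G_i$ be the matrix assigned to the label
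$$(i\bmod s,\ \omega_{i-s+1},\dots,\omega_i).$$

Every missed epoch then has a bad label. Let $n_j$ count the bad paths of length $j$ leaving the label of epoch $k$, with $n_0=1$. Given $\mathcal F_k$, each such path is followed with probability at most $2^{1-r\tau j}$. Therefore
$$\mathbb E[\chi_{k,j}\mid\mathcal F_k]\le\min\{1,\,2^{1-r\tau j}n_j\},\qquad\sum_{j\ge0}n_j\le s,\qquad n_j=0\text{ for }j\ge s.\tag{8}$$

**Case 2 ($r_*<r<\infty$).** Take $\ell=2n+2$ and $\eta=\eta_0$, so that $s=O(m\log m)$. By (8), the left side of (4) is at most
$$C\sum_j(j+1)^{2\nu}\,2^{r_*\tau j}\min\{1,s2^{-r\tau j}\}.$$
Splitting the sum at $j=(\log_2s)/(r\tau)$ bounds it by $s^{r_*/r}(\log s)^{O(1)}$. Hence $\gamma_r^2\le m^{1+r_*/r+o(1)}$.

**Case 3 ($r=r_*$).** With the same parameters, the left side of (4) is at most
$$C\sum_{j<s}a_j(j+1)^{2\nu-2}n_j\le Cs^{2\nu}\log^2s.$$
Hence $\gamma_r^2\le m^{1+2\nu+o(1)}$.

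**Case 4 ($r<r_*$).** Fix an integer $J\ge1$ and take $\ell=\lceil m/J\rceil$. Now $s$ and $\Gamma$ are bounded in $m$. Consider $J+1$ consecutive quiet epochs and any $\psi\in\Psi$. By (A1) and Lemma 7(b), one of these epochs has
$$|\psi H_i|\ge|\psi BG_i|\ge\delta':=\frac{\delta}{\beta\sqrt{J+1}}.$$
In a quiet epoch, the stored directions satisfy
$$|\psi H_{i+1}|\ge\tfrac12|\psi H_iQ_i|\ge\tfrac12\big(|\psi\hat H_i|-\eta\big)\ge\tfrac12|\psi H_i|-\eta.$$
So the estimate $\hat H$ in the last of these epochs has $|\psi\hat H|\ge2^{-J}\delta'-3\eta$ for every $\psi\in\Psi$. It also has $\|\hat H\|\le8\beta\sqrt J+1$. For small $\eta$, independent of $m$, it is $\eta$-good, and that epoch is not missed.

Thus $\chi_{k,j}=0$ for $j>J$. Since $\tau J=m+O(1)$, (8) gives (4) with $\Sigma=2^{(r_*-r)m+o(m)}$. Moreover, $\alpha^6\le2^{3r_*m/J+o(m)}$. Hence
$$\limsup_{m\to\infty}\frac{\log_2\gamma_r^2}{m}\le r_*-r+\frac{3r_*}J,$$
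and $J$ is arbitrary. $\square$

*Proof of Theorem 2, lower bounds.* The weights affect only constants, so take $S=I$ and $R=1$. Below, $c$ denotes positive constants independent of $m$. Let $\lambda$ be an eigenvalue of modulus $\rho$ with a Jordan block of size $\nu$, and let $\Pi$ be its spectral projection. Let $\gamma$ be a finite gain achieved at rate at most $r$.

**Case 1 ($r=\infty$).** Use only an initial disturbance $w_0$ with $\Pi w_0\ne0$. Average (1) over $V$ as in Lemma 5, with $\mathcal N=\{0\}$. That lemma gives $\gamma^2\ge cm$.

**Case 2 ($r_*<r<\infty$).** Apply Lemma 1 with $\varepsilon=1$ and any $r'>r$. Let $N$ be the largest integer with $N2^{r'N}\le m/2$. Choose a real unit vector $x_1$ that is not annihilated by a left eigenvector for $\lambda$. Then $|\Pi A^Nx_1|\ge c\rho^N$.

When fed the states $A^{t-1}x_1$, $1\le t\le N$, the controller can produce at most $2^{r'N}$ input sequences. All their vectors together span a space $\mathcal N$ of dimension at most $m/2$. Draw $V$ as in Lemma 5 and put $w=0$. Whatever the bits are, $Bu_t=0$ for $t\le N$, so $x_{N+1}=A^Nx_1$. Lemma 5, applied from time $N+1$, gives
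$$4\gamma^2\ge cm\rho^{2N}=m^{1+r_*/r'-o(1)}.$$
Let $r'\downarrow r$.

**Case 3 ($r=r_*$).** A Jordan basis provides $\xi=\Pi\xi$ with $|\xi|\le1/2$, and a row vector $\psi=\psi\Pi$, such that $\psi A^t\xi=\binom t{\nu-1}\lambda^t$. There are real vectors $\xi_t$ with $|\xi_t|\le1$ and $\Pi\xi_t=(\lambda/\rho)^t\xi$. For real $\lambda$, take $\xi$ real. Otherwise, take $\xi_t=2\operatorname{Re}[(\lambda/\rho)^t\xi]$.

Apply Lemma 1 with $\varepsilon=1$ and rate bound $r_*+1/m$. Put $N=\lfloor m/2\rfloor$ and fix one outcome of the bits. Starting from $\bar x_0=0$ and $\pi_0=1$, define recursively
$$\bar x_{t+1}=A\bar x_t+\pi_t^{-1/2}\xi_t,\qquad0\le t\le N.$$
For $t\ge1$, let $\bar u_t$ be the input for the fixed outcome when the controller is fed $\bar x_1,\dots,\bar x_t$. The number $\pi_t$ is the probability that these states produce $\bar u_1,\dots,\bar u_t$. Lemma 1(ii) gives
$$f_t:=\pi_t\rho^{2t}\ge1/2.$$

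Let $\mathcal N$ be the span of $\bar u_1,\dots,\bar u_N$, draw $V$ as in Lemma 5, and start from $x_1=\bar x_1$. Let $\theta$ be the first $t\le N$ with $u_t\ne\bar u_t$, or $N+1$ if there is none. Apply $w_t=\pi_t^{-1/2}\xi_t$ for $t<\theta$, and zero from then on.

Then $x_\theta=\bar x_\theta$, the time $\theta$ depends only on the bits, and $\Pr(\theta>t)=\pi_t$. The bracket in Lemma 1(i) is at most $4+N\le m$ for large $m$. Lemma 5, applied from time $\theta$, therefore gives $\gamma^2\ge c\,\mathbb E|\psi\bar x_\theta|^2$.

We have $|\psi\bar x_{t+1}|=\rho^ty_t$, where
$$y_t=\sum_{k=0}^t\binom{t-k}{\nu-1}f_k^{-1/2}$$
is non-decreasing in $t$. Hence $|\psi\bar x_\theta|^2\ge(1-\rho^{-2})\sum_{t<\theta}\rho^{2t}y_t^2$, and
$$\gamma^2\ge c\sum_{t=0}^Nf_ty_t^2.\tag{9}$$

Fix $J\ge1$ and put $L=\lfloor N/(2J+2)\rfloor$. Let $F_k$ be the geometric mean of $f_t$ over the block $kL<t\le(k+1)L$. For large $m$ we have $y_t\ge1$ in block $1$, because $f_0=1$. So (9) gives $\gamma^2\ge cF_1$.

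For $t$ in block $k+2$, the inequality between arithmetic and geometric means gives $y_t\ge cL^\nu F_k^{-1/2}$. Using it once more in (9),
$$\gamma^2\ge cL^{2\nu+1}F_{k+2}/F_k,\qquad k=1,3,\dots,2J-1.$$
Multiply these $J+1$ bounds on $\gamma^2$ and use $F_{2J+1}\ge1/2$. The result is
$$\gamma^2\ge c\,L^{(2\nu+1)J/(J+1)}.$$
Since $J$ is arbitrary, $\gamma_r^2\ge m^{1+2\nu-o(1)}$.

**Case 4 ($r<r_*$).** Use the deterministic controller of Theorem 3. Choose a unit vector $w_0$ with $|A^{m-d}w_0|\ge\rho^{m-d}$, and let later disturbances vanish. Feed the controller the states $A^{t-1}w_0$ for $1\le t\le m-d$. Choose the columns of $V$ orthogonal to the resulting inputs. For $B=B_0V^\top$, the true state then satisfies $x_{m-d+1}=A^{m-d}w_0$. Hence
$$2^{r(m-d+1)}\gamma_r^2\ge\rho^{2(m-d)},$$
which gives $\gamma_r^2\ge c\,2^{(r_*-r)m}$. $\square$

## IV. Example

The plant simulated in [1] has
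$$A=\begin{bmatrix}0.98&-0.24\\-0.24&0.62\end{bmatrix},\qquad B_0=\begin{bmatrix}1.2\\-0.6\end{bmatrix}.$$
Suppose its actuator is driven by an unknown combination of $m$ signals, so that $\mathcal B_m=\{B_0v^\top:|v|=1\}$. For $m=1$, this is sign uncertainty. The eigenvalues of $A$ are $1.1$ and $0.5$, assumptions (A1)–(A2) hold, and $r_*\approx0.275$. Theorem 2 gives the following growth, with exponents rounded and lower order terms in them omitted.

| Supply of coin tosses | Growth of $\gamma_r^2$ |
|---|---|
| None, or any finite number | $2^{0.275m}$ |
| One every four steps | $2^{0.025m}$ |
| Exactly $r_*$ per step | $m^3$ |
| One every three steps | $m^{1.825}$ |
| One per step | $m^{1.275}$ |
| Unlimited | $m$ |

For this plant, one toss per step is enough for polynomial growth. Under (A1)–(A2), it is not enough for any plant with $\rho>\sqrt2$.

## V. Conclusions and Future Work

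Randomization can lower the minimax gain only if random bits keep arriving at a positive rate. With $A$ known and the input orientation unknown, the rate needed for polynomial growth in $m$ is determined by the spectral radius alone.

Three questions are left open.

1. Theorem 2 is asymptotic in $m$. How much does a positive rate improve the gain for $m=1$?
2. The finite-rate probing directions are obtained by an existence argument. Can they be constructed efficiently?
3. We have counted bits in the worst case. What changes if only their expected number is limited?

## VI. Appendix

*Proof of Lemma 1.* Consider histories $h=(\bar x_0,\bar u_0,\dots,\bar x_t,\bar u_t)$ with $\bar x_0=0$ and otherwise arbitrary states. Let $\pi(h)$ be the probability that the controller produces these inputs when fed these states. It is an integer multiple of $2^{-b(t)}$, and $rt-b(t)\to\infty$. Hence $2^{rt}\pi(h)$ attains its minimum over the histories with $\pi(h)>0$.

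Let $h_*$ be a minimizer, ending at time $t_*$. Condition the bits on the event $F$ that the inputs of $h_*$ are produced, and let the controller continue from $h_*$. Minimality gives (ii).

To prove (i), let the disturbance produce the states of $h_*$, followed by a prescribed state $\xi$, as long as the inputs agree with $h_*$. From the first disagreement on, let it vanish. On $F$, continue with any desired disturbance.

Since $\mathcal B$ is bounded, the disturbance energy before time $t_*$ is at most a constant $C_1$. At time $t_*$, the disturbance vanishes outside $F$ and has norm at most $|\xi|+C_2$ on $F$. Apply (1), discard the cost outside $F$, and divide by $\pi(h_*)$. After a shift of time, this gives (i) with $x_1=\xi$ and with $\varepsilon$ replaced by
$$C=C_2+\sqrt{C_1/\pi(h_*)}.$$
Finally, replace the control law $\mu(x)$ by $\mu(\Lambda x)/\Lambda$. This preserves (ii) and replaces $C$ by $C/\Lambda$, which is at most $\varepsilon$ for large $\Lambda$. $\square$

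**Lemma 5.** *Let $\Pi$ be the spectral projection for an eigenvalue of modulus $\rho>1$. Let $m\ge2d$, and let $\mathcal N\subset\mathbb R^m$ be a subspace of dimension at most $m/2$. Draw $V$ uniformly among the $m\times d$ matrices with orthonormal columns in $\mathcal N^\perp$, and put $B=B_0V^\top$. Suppose that $w=0$, that $x_1$ is given, and that the bits are independent of $V$. Then every controller satisfies*
$$\mathbb E\sum_{t\ge1}(|x_t|^2+|u_t|^2)\ge cm|\Pi x_1|^2,$$
*where $c>0$ depends only on $A$ and $B_0$.*

*Proof.* Condition on the bits, and put $m'=\dim\mathcal N^\perp$. Apply Gram–Schmidt to the components of $u_1,u_2,\dots$ in $\mathcal N^\perp$, inserting an extra vector whenever a dependence occurs. This gives an orthonormal basis $q_1,\dots,q_{m'}$ in which $q_j$ is determined by $V^\top q_1,\dots,V^\top q_{j-1}$.

Given those vectors, the law of $V$ is invariant under the orthogonal maps of $\mathcal N^\perp$ that fix $q_1,\dots,q_{j-1}$. So the conditional mean of $|V^\top q_j|^2$ is
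$$\frac{d-\sum_{i<j}|V^\top q_i|^2}{m'-j+1}.$$
By induction, $\mathbb E|V^\top q_j|^2=d/m'$. Consequently $|Bu_t|\le\|B_0\|Z_t|u_t|$, where
$$Z_t^2=\sum_{j\le\min\{t,m'\}}|V^\top q_j|^2,\qquad\mathbb EZ_t^2\le2dt/m.$$

We may assume that the expected cost is finite, so $x_t\to0$ almost surely. With $A_\Pi$ denoting the restriction of $A$ to the range of $\Pi$, this implies
$$\Pi x_1=-\sum_{t\ge1}A_\Pi^{-t}\Pi Bu_t.$$
Since $\|A_\Pi^{-t}\Pi\|\le C\rho^{-t/2}$, the Cauchy–Schwarz inequality gives
$$|\Pi x_1|^2\le C\Big(\sum_t\rho^{-t}\frac{2dt}m\Big)\mathbb E\sum_t|u_t|^2.\qquad\square$$

We need two published bounds for a $p\times q$ matrix $X$ with independent standard normal entries, where $2\le p\le q$ and $\sigma_{\min}$ is the $p$-th singular value. For $t>0$,
$$\Pr(\sigma_{\min}(X)\le t)\le\Big(\frac{e\sqrt q\,t}{q-p+1}\Big)^{q-p+1},\qquad\Pr(\|X\|\ge\sqrt p+\sqrt q+t)\le e^{-t^2/2}.\tag{10}$$
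The first is [15, Proposition A.3], based on work of Chen and Dongarra. The second is [16, Theorem II.13].

**Lemma 6.** *Assume (A1) and $2n+2\le\ell\le m$. Let $G\in\mathbb R^{m\times\ell}$ have independent $N(0,1/\ell)$ entries, conditioned on $\|G\|\le\Gamma$. For every $\varepsilon>0$, there is $\eta\in(0,1/3]$, independent of $m$ and $\ell$, such that*
$$\Pr(BG\text{ is not }3\eta\text{-good})\le\varepsilon^\ell\quad\text{for every }B\in\mathcal B_m.$$

*Proof.* By (10), the conditioning event has probability at least $1/2$. Without conditioning, $BG$ has the law of $(BB^\top)^{1/2}\Xi$, where $\Xi$ is $n\times\ell$ with independent $N(0,1/\ell)$ entries. Put $\delta=3\beta\eta$. By (A1), this matrix is $3\eta$-good if all singular values of $\Xi$ lie in $[\delta,1/\delta]$.

Apply (10), adding a row to $\Xi$ if $n=1$. For small $\delta$, the required probability is at most
$$2\big[(2e\delta)^{\ell/2}+e^{-\ell(1/\delta-2)^2/2}\big].$$
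If $\delta$ is small enough, this is at most $\varepsilon^\ell$ for all $\ell$. $\square$

A *label* consists of a residue modulo $s$ and $s$ binary words of length $\kappa=\lceil r\tau\rceil$. Its $2^\kappa$ *successors* are obtained by increasing the residue by one, dropping the oldest word and appending a new one. A *path* is a sequence of labels, each a successor of the previous one. It *leaves* a label if it starts at a successor of that label.

**Lemma 7.** *Assume (A1), $r<\infty$ and $2n+2\le\ell\le m$. There is $\eta_0\in(0,1/3]$, independent of $m$ and $\ell$, with the following property. For*
$$s=\big\lceil(nm/\ell)\log_2(3\beta\Gamma/\eta_0)\big\rceil+2,$$
*each label can be assigned a matrix $G\in\mathbb R^{m\times\ell}$ with $\|G\|\le\Gamma$ so that (a) and (b) hold.*

*(a) Given $B\in\mathcal B_m$, call a label bad if $BG$ is not $2\eta_0$-good, and call a path bad if all its labels are bad. For every $B$ and every label, fewer than $s$ non-empty bad paths leave that label.*

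*(b) If $\ell=\lceil m/J\rceil$ with $J$ fixed and $m$ large, every path of $J+1$ labels has $\sigma_{\min}([G^1\;\cdots\;G^{J+1}])\ge\delta$, where $\delta>0$ is independent of $m$.*

*Proof.* Assign the matrices independently, with the law in Lemma 6. Take $\eta_0$ from that lemma for $\varepsilon=4^{-2r}/64$. Since $\kappa\le2r\ell+1$, we have $8\cdot4^\kappa\varepsilon^\ell\le2^{-\ell}$. Choose an $(\eta_0/\Gamma)$-net of $\mathcal B_m$, contained in that set, with at most $(3\beta\Gamma/\eta_0)^{nm}$ points.

Suppose that (a) fails. The bad paths leaving some label then contain a rooted tree with exactly $s$ nodes besides the root. These nodes have depths between $1$ and $s$. Their labels are distinct, because different depths have different residues, and different nodes at the same depth have different words. For the nearest net point $B'$, none of the corresponding $s$ matrices $B'G$ is $3\eta_0$-good.

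For a given tree and net point, this event has probability at most $\varepsilon^{\ell s}$. There are $s2^{\kappa s}$ roots. For each root there are at most $4^s2^{\kappa s}$ trees, by the Catalan bound on the shapes. So (a) fails with probability at most
$$(8\cdot4^\kappa\varepsilon^\ell)^s(3\beta\Gamma/\eta_0)^{nm}\le2^{-2\ell}\le1/4.$$

In the setting of (b), $s$ is bounded, and $s\ge J+1$ for large $m$. The labels along a path of length $J+1$ are therefore distinct. The number of such paths is at most $s2^{\kappa(s+J)}\le C^\ell$, with $C$ independent of $m$. By (10), for small $\delta$ each path violates (b) with probability at most $2^{J+1}(e\sqrt{J+1}\,\delta)^\ell$. A sufficiently small constant $\delta$ makes the total at most $1/2$. Hence some assignment satisfies both (a) and (b). $\square$
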